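# Streaming Width from a Single Shear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andoni and Nguyễn proved that the width of a set of at most $n$ points in the grid $[\Delta]^2$ can be $(1+\epsilon)$-approximated, under insertions and deletions, with space, update time and evaluation time $\mathrm{poly}(\log n\Delta,1/\epsilon)$. We give a short, self-contained proof of their theorem. The algorithm stores their moment counters and nothing else. At query time it reads a change of coordinates off the counters and tests $O(1/\epsilon)$ directions. It is deterministic, its bounds count bits and bit operations, and its analysis rests on Hölder's inequality and the triangle inequality. The argument extends to every fixed dimension.

**Key words and phrases:** width, streaming, computational geometry, moment sketch

## 1. INTRODUCTION

The width of a planar point set is the thickness of the thinnest strip containing it, so it measures how well the set can be fitted by a line. We consider the task of approximating it in small space when the set is given by a stream of insertions and deletions.

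For streams with insertions only, coresets solve the problem [Agarwal et al. 2004; Chan 2006]. Deletions were first handled in [Andoni and Nguyễn 2016], which showed that a few moments of the set suffice to estimate its largest distance from any given line. Most of the effort there goes into finding a good line quickly, and this is done in two ways. The first uses the dynamic sampler of [Frahling et al. 2005] to extract nearly extreme pairs of points, trying many directions and scales. It then refines the directions that these pairs suggest, with separate arguments for fat and thin sets. The second is deterministic. It runs a binary search whose steps are decided by the polynomial system solver of [Basu et al. 1996]. Both use a lower bound on the smallest nonzero width of a grid set.

The closest later work is [Chan 2016], which extends the moment method to maintain an $\epsilon$-kernel and saves logarithmic factors. This is a stronger result. A kernel is a subset of the input, however, so that route to the width must recover input points from the sketch and then solve the width problem on them.

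Here we show that the directions worth testing are given by an explicit formula in the moments. The proof recovers no input points and calls no sampler or solver. It also needs no lower bound on the width, no search for the position of the strip, and no distinction between fat and thin sets. Our contribution is this proof; we do not claim improved space bounds.

### 1.1. Techniques

From [Andoni and Nguyễn 2016] we take the sketch and the idea of replacing a maximum by an $\ell_k$ norm, for a large even $k$. We apply that idea to the differences of pairs of points, a classical way to symmetrize a set. The width of $S$ in direction $u$ is then close to

$$N(u)=\Big(\sum_{p,q\in S}\big(u\cdot(p-q)\big)^k\Big)^{1/k}.$$

The function $N$ is a seminorm, and our task is to minimize $N(u)/\|u\|$.

Evenly spaced directions do not suffice, because the unit ball of $N$ may be very elongated. The usual remedy is to change coordinates so that the body becomes fat, and then to use a grid [Barequet and Har-Peled 2001; Agarwal et al. 2004]. Those constructions obtain the coordinates from far-apart input points.

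Our observation is that two coefficients of the polynomial $N^k$ already supply the coordinate axes. Let $a$ be horizontal, and let $b$ be tangent at $a$ to the level curve of $N$. Up to scaling, passing to the basis $a,b$ is a shear. By convexity, adding a multiple of $b$ to $a$ cannot decrease $N$. Once both vectors are normalized, this makes the unit ball fat in the new basis.

The relation between $a$ and $b$ is known as Birkhoff–James orthogonality [Birkhoff 1935; James 1947]. Its iterated form, which we use in higher dimensions, is a Gram–Schmidt process with norming functionals; see, e.g., [Dereventsov and Webster 2019]. We prove the facts we need directly.

### 1.2. Preliminaries

Let $[\Delta]=\{1,\dots,\Delta\}$, and let $\|\cdot\|$ be the Euclidean norm. Logarithms are binary. The set $S$ starts empty, only points that are present may be deleted, and $|S|\le n$ throughout. We may assume $\epsilon\le1$.

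*Definition 1.1.* Let $D$ be the multiset of the $|S|^2$ differences $p-q$ with $p,q\in S$. The *directional width* of $S$ along a vector $u$, and the *width* of $S$, are

$$W_u=\max_{z\in D}|u\cdot z|,\qquad W=\min_{u\ne0}\frac{W_u}{\|u\|}.$$

Both are zero when $S$ is empty.

We fix the integers

$$m=\lceil 12/\epsilon\rceil,\qquad k=2m\lceil\log n\rceil,$$

and write $F(u)=\sum_{z\in D}(u\cdot z)^k$ and $N(u)=F(u)^{1/k}$. Since $k$ is even, $N(u)$ is the $\ell_k$ norm of the vector $(u\cdot z)_{z\in D}$. Hence $N$ is a seminorm, and Hölder's inequality gives

$$\Big|\sum_{z\in D}(a\cdot z)^{k-1}(u\cdot z)\Big|\le N(a)^{k-1}N(u)\qquad\text{for all }a,u. \tag{1}$$

## 2. THE ALGORITHMS

We first show how to evaluate $F$ from the sketch, and then choose the vectors at which to evaluate it. Together these give the main theorem of [Andoni and Nguyễn 2016], with success probability $1$ in place of $2/3$.

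**THEOREM 2.1 (MAIN).** *Let $\epsilon>0$ and $n,\Delta>1$. A deterministic streaming algorithm can process insertions into and deletions from a set $S\subset[\Delta]^2$ with $|S|\le n$, and on request return a rational number $w$ with $W\le w\le(1+\epsilon)W$. Its space, update time and evaluation time are $\mathrm{poly}(\log n\Delta,1/\epsilon)$, measured in bits and bit operations.*

### 2.1. An oracle for the directional width

We store the counters

$$T_{i,j}=\sum_{(x,y)\in S}x^iy^j\qquad(i,j\ge0,\ i+j\le k).$$

An update at $(x,y)$ adds $x^iy^j$ to $T_{i,j}$ or subtracts it.

**LEMMA 2.2.** *Every $u$ satisfies $W_u\le N(u)\le(1+1/m)W_u$. The coefficients of $F$ are integers and can be computed from the counters in $\mathrm{poly}(k)$ arithmetic operations.*

PROOF. The sum $F(u)$ has at most $n^2$ nonnegative terms, the largest being $W_u^k$. The first claim follows because $n^{2/k}\le2^{1/m}\le1+1/m$.

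For the second, the binomial theorem gives

$$F(u)=\sum_{j=0}^k\binom kj M_j\,u_x^{k-j}u_y^j,\qquad\text{where}\quad M_j=\sum_{(x,y)\in D}x^{k-j}y^j.$$

Writing $(x,y)=p-q$ and expanding again, we get

$$M_j=\sum_{r=0}^{k-j}\sum_{s=0}^{j}(-1)^{r+s}\binom{k-j}{r}\binom js\,T_{k-j-r,\,j-s}\,T_{r,s}.\qquad\square$$

### 2.2. Estimating the width

A query is answered as follows.

> **Step 1.** Set $a=(1,0)$ and $b=(-M_1,M_0)$. If $F(a)=0$ or $F(b)=0$, return $0$.
>
> **Step 2.** While $F(a)\ge2^k$, halve $a$. While $F(b)\ge2^k$, halve $b$.
>
> **Step 3.** The *candidates* are the $8m$ vectors $v=ia+jb$ with $i,j\in\mathbb Z$ and $\max(|i|,|j|)=m$. Compute the minimum $R$ of the rational numbers $F(v)/\|v\|^k$ over the candidates. Return a rational $w$ with $R^{1/k}\le w\le(1+1/m)R^{1/k}$.

Consider Step 1. If $F(a)=0$, then $W=0$ by Lemma 2.2. Otherwise $M_0=F(a)>0$, so $a,b$ is a basis, and $F(b)=0$ again implies $W=0$. Thus an answer given in Step 1 is correct.

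From now on assume that the algorithm passes Step 1. Then $F(a)$ and $F(b)$ start as positive integers, so after Step 2 we have

$$1\le N(a)<2,\qquad 1\le N(b)<2. \tag{2}$$

The next lemma says that $a$ and $b$ cannot nearly cancel each other.

**LEMMA 2.3.** *If $u=\alpha a+\beta b$, then $\max(|\alpha|,|\beta|)\le2N(u)$.*

PROOF. The vectors chosen in Step 1 satisfy

$$\sum_{z\in D}(a\cdot z)^{k-1}(b\cdot z)=\sum_{(x,y)\in D}x^{k-1}(M_0y-M_1x)=M_0M_1-M_1M_0=0,$$

and rescaling them keeps this sum zero. The left side of (1) therefore equals $|\alpha|N(a)^k$, so $N(\alpha a)\le N(u)$. The triangle inequality then gives $N(\beta b)\le N(u)+N(\alpha a)\le2N(u)$. The claim follows since $N(a),N(b)\ge1$. $\square$

As a result, any direction can be rounded to a candidate at little cost.

**LEMMA 2.4.** *For every $u\ne0$ there is a candidate $v$ with*

$$\frac{N(v)}{\|v\|}\le\Big(1+\frac4m\Big)\frac{N(u)}{\|u\|}.$$

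PROOF. Scale $u=\alpha a+\beta b$ so that $\max(|\alpha|,|\beta|)=m$. By Lemma 2.3, $N(u)\ge m/2$.

One of the two coefficients is $\pm m$. Rounding the other down and up gives two candidates, possibly equal, and $u$ lies on the segment between them. Let $v$ be the one with the larger Euclidean norm. By convexity, $\|v\|\ge\|u\|$. The vector $v-u$ is $ta$ or $tb$ for some $|t|\le1$, so (2) gives

$$N(v)\le N(u)+2\le(1+4/m)N(u).\qquad\square$$

PROOF OF THEOREM 2.1. Every candidate has $N(v)/\|v\|\ge W_v/\|v\|\ge W$, so $w\ge W$. Applying Lemmas 2.4 and 2.2 to a direction that attains the width, we obtain

$$w\le(1+1/m)(1+4/m)(1+1/m)\,W\le e^{6/m}W\le e^{\epsilon/2}W\le(1+\epsilon)W.$$

It remains to count bits. The $O(k^2)$ counters and the numbers $M_j$ are integers of absolute value at most $n^2\Delta^k$, so each has $O(k\log\Delta)$ bits. The values of $F$ in Step 1 then have $O(k^2\log\Delta)$ bits. A halving divides $F$ by $2^k$, so Step 2 makes $O(k\log\Delta)$ halvings. The candidates therefore have dyadic coordinates of $O(k\log\Delta)$ bits, and the ratios in Step 3 have numerators and denominators of at most $L=O(k^2\log\Delta)$ bits.

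By Lemma 2.3, $R>0$, so $2^{-L}\le R^{1/k}\le2^L$. To extract the root, bisect $[0,2^L]$ for $2L+\lceil\log m\rceil$ rounds, comparing $k$th powers with $R$, and return the upper endpoint.

Each update and each query thus takes $\mathrm{poly}(k,\log\Delta)$ operations on numbers of $\mathrm{poly}(k,\log\Delta)$ bits. Since $k=O(\epsilon^{-1}\log n)$, the theorem follows. $\square$

### 2.3. The algorithm in any dimension

This section is not needed for Theorem 2.1. It shows that the same idea replaces the polynomial system solver in the higher-dimensional result [Andoni and Nguyễn 2016, Theorem 2.6].

**THEOREM 2.5.** *Let $d\ge2$, $0<\epsilon\le1$ and $n,\Delta>1$. A deterministic streaming algorithm can $(1+\epsilon)$-approximate the width of a set $S\subset[\Delta]^d$ with $|S|\le n$ under insertions and deletions. Its space, update time and evaluation time are $(d\log n/\epsilon)^{O(d)}\,\mathrm{poly}(\log\Delta)$.*

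PROOF. For each monomial of degree at most $k$, store its sum over $S$. There are at most $(k+1)^d$ such counters. As in Lemma 2.2, expanding $F$ expresses its coefficients in terms of the counters, and $W_u\le N(u)\le(1+1/m)W_u$.

*The basis.* Start with the standard basis $b_1,\dots,b_d$, and do the following for $i=1,\dots,d$. If $F(b_i)=0$, return $0$. Otherwise scale $b_i$ by a power of two so that $1\le N(b_i)<2$, and define the linear function

$$\phi_i(u)=\frac{\nabla F(b_i)\cdot u}{kF(b_i)}=\frac{1}{N(b_i)^k}\sum_{z\in D}(b_i\cdot z)^{k-1}(u\cdot z).$$

Then replace $b_j$ by $b_j-\phi_i(b_j)b_i$ for every $j>i$.

The vectors remain a basis throughout, so an answer of $0$ is correct. Round $i$ makes $\phi_i(b_i)=1$ and $\phi_i(b_j)=0$ for $j>i$. Later rounds preserve this, because they only recombine $b_{i+1},\dots,b_d$. Together with (1), this shows that at the end

$$\phi_i\Big(\sum_jc_jb_j\Big)=c_i+\sum_{j<i}c_j\phi_i(b_j),\qquad|\phi_i(u)|\le N(u). \tag{3}$$

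In particular $N(u)>0$ for every $u\ne0$, as one sees from the first nonzero coordinate of $u$.

*The candidates.* Put $r=d(m+2)$. The candidates are the nonzero vectors $v=\sum_jc_jb_j$ with integer coefficients such that $|\phi_i(v)|\le r$ for all $i$. By (3), fixing $c_1,\dots,c_{i-1}$ confines $c_i$ to a known interval of length $2r$. Nested loops therefore list the candidates, of which there are at most $(2r+1)^d$. Compute $R$ and $w$ from them as in Step 3.

*Correctness.* As before, $w\ge W$. Let $u$ attain the width, scaled so that $N(u)=dm$. Rounding each of its coordinates in the basis $b_1,\dots,b_d$ down or up gives at most $2^d$ vectors whose convex hull contains $u$. The longest of them, $v$, satisfies

$$\|v\|\ge\|u\|>0,\qquad N(v)\le N(u)+2d=r.$$

By (3), $v$ is a candidate, and $N(v)/\|v\|\le(1+2/m)N(u)/\|u\|$. As in the planar case, this yields $w\le(1+\epsilon)W$.

*Cost.* Each of the $d$ rounds evaluates $F$ and its gradient, which have degree at most $k$ and integer coefficients of $O(k\log(d\Delta))$ bits. Using common denominators, a round turns coordinates of $B\ge\log\Delta$ bits into coordinates of $(dk)^{O(1)}B$ bits. All numbers therefore have $(dk)^{O(d)}\log\Delta$ bits. The same expression bounds the number of arithmetic operations, including those for scaling, listing the candidates and extracting the root. $\square$

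## REFERENCES

AGARWAL, P. K., HAR-PELED, S., AND VARADARAJAN, K. R. 2004. Approximating extent measures of points. *J. ACM 51*, 4, 606–635.

ANDONI, A. AND NGUYỄN, H. L. 2016. Width of points in the streaming model. *ACM Trans. Algorithms 12*, 1. Preliminary version in SODA 2012.

BAREQUET, G. AND HAR-PELED, S. 2001. Efficiently approximating the minimum-volume bounding box of a point set in three dimensions. *J. Algorithms 38*, 1, 91–109.

BASU, S., POLLACK, R., AND ROY, M.-F. 1996. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM 43*, 1002–1045.

BIRKHOFF, G. 1935. Orthogonality in linear metric spaces. *Duke Math. J. 1*, 169–172.

CHAN, T. M. 2006. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Comput. Geom. 35*, 1–2, 20–35.

CHAN, T. M. 2016. Dynamic streaming algorithms for $\epsilon$-kernels. In *Proceedings of the Symposium on Computational Geometry (SoCG)*. LIPIcs 51, 27:1–27:11.

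DEREVENTSOV, A. AND WEBSTER, C. 2019. The natural greedy algorithm for reduced bases in Banach spaces. arXiv:1905.06448.

FRAHLING, G., INDYK, P., AND SOHLER, C. 2005. Sampling in dynamic data streams and applications. In *Proceedings of the Symposium on Computational Geometry (SoCG)*. 142–149.

JAMES, R. C. 1947. Orthogonality and linear functionals in normed linear spaces. *Trans. Amer. Math. Soc. 61*, 265–292.
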